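# Minimal Generators beyond Binary Markov Processes: Should the Mouse Be Finite-State?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generative complexity $C_g$ of a stationary process is the least state entropy of a finite or countable hidden Markov model that generates it exactly. Ruebeck, James, Mahoney, and Crutchfield found the minimizer for binary Markov processes. We extend their solution to every first-order Markov process with two causal states, over any finite alphabet. We also solve a class of two-state models that includes the simple nonunifilar source. We then show that no finite-state solution exists in general. Processes with four causal states can need arbitrarily many generator states, contrary to a proposed bound. For a family of two-state, three-symbol models with parameter $\delta\to0$, finite generators cost $\Theta(\delta\log\frac1\delta)$ bits at best, whereas $C_g=\Theta(\delta^2\log\frac1\delta)$. For a family of finite models with growing state sets and alphabets, $C_g$ tends to zero while the cost of every finite generator tends to infinity.

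## I. Introduction

A mouse must run escape paths with prescribed statistics while remembering as little as possible on average. It could cycle among a few mental states. Alternatively, it could run without thinking almost all the time and occasionally memorize an entire route. The second plan needs infinitely many states, but seldom uses them. If the first plan is available, can the second ever be better?

The question concerns the generative complexity $C_g$, which grew out of work by Löhr and Ay [1, 2]. Ruebeck et al. [3] constructed the minimal generator of every binary Markov process and found that two states suffice. They built on the common entropy of Kumar, Li, and El Gamal [4], who evaluated it for binary pairs and showed that three values suffice when one variable is binary. Reference [3] also proposed a general state bound, which allows at most $2^n-1$ generator states for a process with $n$ causal states.

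Few other exact values appear to be known. They include cases where the excess entropy meets the statistical complexity, such as the Toggle Coin [5]. For general tables, the common entropy is NP-hard to compute [6].

We first solve two further classes: first-order Markov processes with two causal states (Theorem 1), and two-state models obeying two conditions on their transitions (Theorem 2). We then disprove the general state bound (Theorem 3). Finally, we exhibit finite models whose minimal generators are infinite, and for which every finite generator is worse by an arbitrarily large amount (Theorem 4).

## II. Models

Alphabets are finite, logarithms are base two, and $h$ is the binary entropy function.

A *generator* is a stationary edge-emitting hidden Markov model (HMM) with finitely or countably many states. It has nonnegative matrices $T^x$, whose sum is stochastic, and a stationary distribution $\pi$ with positive entries. The symbol $X_t$ is emitted between states $R_t$ and $R_{t+1}$. A word $w=x_1\cdots x_n$ has probability
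$$P(w)=\pi T^w\mathbf 1,\qquad T^w=T^{x_1}\cdots T^{x_n}.$$

For a given process, $C_g$ is the infimum of $H[\pi]$ over all its generators, and $C_g^{\rm fin}$ is the infimum over finite ones. A generator attaining $C_g$ is *minimal*. One exists whenever $C_g<\infty$ (Supplement A). *Causal states* are the classes of pasts that give the same conditional distribution of futures.

Most of our lower bounds control the heaviest state, using
$$H[\pi]\ge-\log\max_j\pi_j,\qquad H[\pi]\ge h(m)\ \text{ if }\max_j\pi_j\le1-m\text{ and }m\le\tfrac12 .\tag{1}$$
If $\max_j\pi_j\le\frac12$, the second inequality follows from the first. Otherwise it follows by merging all states but the heaviest.

## III. Minimal Generators

### A. Markov processes with two causal states

Consider a stationary first-order Markov chain whose transition matrix has exactly two distinct rows. Each symbol leads to one of two causal states, $A$ or $B$. Let $J_\sigma(y)$ be the probability that the causal state is $\sigma$ and the next symbol is $y$, and let $\mu_\sigma=\sum_yJ_\sigma(y)>0$.

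For $\theta>0$ define
$$m_\theta(y)=\min\{J_A(y),\theta J_B(y)\},\qquad c_\theta=\sum_ym_\theta(y),$$
$$\pi(\theta)=\big(\mu_A-c_\theta,\ \ \mu_B-c_\theta/\theta,\ \ c_\theta+c_\theta/\theta\big).$$
Let $\mathcal T$ be the finite set of ratios $J_A(y)/J_B(y)$ for which both entries are positive, and set
$$\Gamma(J)=\min\Big\{h(\mu_A),\ \min_{\theta\in\mathcal T}H[\pi(\theta)]\Big\}.\tag{2}$$

Each $\theta$ gives a machine $G_\theta$ with states $A'$, $B'$, and $C$, where states of weight zero are omitted.

- The states emit symbols with probabilities proportional to $J_A-m_\theta$, $J_B-m_\theta/\theta$, and $m_\theta$, respectively.
- After a symbol leading to $A$, the machine enters $C$ with probability $c_\theta/\mu_A$, and $A'$ otherwise.
- After a symbol leading to $B$, it enters $C$ with probability $c_\theta/(\theta\mu_B)$, and $B'$ otherwise.

The new state is drawn using only the last symbol, and averaging over it gives the next-symbol law $J_\sigma/\mu_\sigma$. So $G_\theta$ generates the chain, with stationary distribution $\pi(\theta)$.

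**Theorem 1.** *Every stationary first-order Markov process with two causal states has $C_g=\Gamma(J)$. The minimum is attained by the causal-state machine or by some $G_\theta$ with $\theta\in\mathcal T$.*

Supplement B proves the lower bound. For a binary alphabet, each $\theta\in\mathcal T$ empties $A'$ or $B'$, and we recover the two-state generators of Ref. [3].

Larger alphabets can need the third state. Take symbols $0,1,e_0,e_1$, where $\sigma$ and $e_\sigma$ lead to causal state $\sigma$. From $\sigma$, emit $\sigma$ with probability $\eta\in(0,1)$, and otherwise emit $e_0$ or $e_1$ uniformly. Equation (2) gives $C_g=\min\{1,h(\eta)+\eta\}$, the erasure-source value of Ref. [4]. The symbols $0$ and $1$ each require a state exclusive to one causal state, so any two-state generator costs a full bit.

### B. Hidden two-state processes

Beyond Markov chains, it helps to ask how often a generator can return to a state. Call a chosen set of symbols *markers*.

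**Lemma 1.** *Suppose markers have one-step probability $\varrho$ and almost surely occur in the past. Then every state $j$ of every generator satisfies*
$$\pi_j\le\varrho\sum_{w\ \text{marker-free}}T^w_{jj},$$
*where the sum includes the empty word.*

This bound is sharp for the following class.

**Theorem 2.** *Suppose an irreducible HMM with two states $C$ and $D$ satisfies, for every symbol $x$:*

1. *$T^x_{DD}\le T^x_{CC}$;*
2. *if $T^x_{CD}>0$, then $D$ never emits $x$.*

*Then this HMM is a minimal generator of its process.*

Both proofs are in Supplement C.

Consider the simple nonunifilar source with parameters $p,q\in(0,1)$, which has infinitely many causal states [7]. State $D$ always emits $1$ and moves to $C$ with probability $p$. State $C$ emits $0$ and moves to $D$ with probability $q$, and otherwise emits $1$ and stays. The gap between zeros is a sum of two independent geometric variables, so exchanging $p$ and $q$ preserves the process. We may therefore assume $q\le p$, and Theorem 2 gives
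$$C_g=h\Big(\frac{p}{p+q}\Big).$$

## IV. Bounds on the Number of States

The general state bound of Ref. [3] counts the values of a variable that separates past from future at a single instant. A generator must also update that variable, and the update can need additional states.

**Theorem 3.** *For every $N$ there is a process with four causal states, over an alphabet depending on $N$, such that no generator with at most $N$ states is minimal.*

Supplement D gives the construction. Taking $N=15$ contradicts the proposed bound. The binary Markov result of Ref. [3] is unaffected.

## V. Paired-Coin Example

Fix $k$ labels, $L$ letters, and $r\in(0,1)$. For each label $i$, fix two strictly positive letter distributions $p_i^+$ and $p_i^-$, extended to words by multiplication.

The *paired-coin process* has $2k$ hidden states $(i,\pm)$. With probability $1-r$, the state emits a letter from $p_i^\pm$ and stays. With probability $r$, it draws a new label $i'$ and a new sign uniformly, and emits the reset symbol $\#_{i'}$. Thus labels are announced and signs are hidden. The letters following $\#_i$, up to the next reset, form the word $w$ with probability
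$$f_i(w)=r(1-r)^{|w|}\,\frac{p_i^+(w)+p_i^-(w)}2 .$$

### A. An infinite generator

As in the Löhr model described in Ref. [3], we place most of the behavior in one memoryless state. Here that state uses the geometric mean of the coins. Put
$$\lambda(x)=\min_i\sqrt{p_i^+(x)p_i^-(x)},\qquad \gamma=\sum_x\lambda(x),\qquad\varepsilon=1-\gamma,$$
and extend $\lambda$ to words by multiplication.

**Lemma 2.** *If $2\varepsilon(1-r)/r\le\frac12$, then the paired-coin process has*
$$C_g\le h\Big(\frac{2\varepsilon(1-r)}r\Big)+\frac{3\varepsilon(1-r)}{r^2}\log(L+1).$$

*Proof.* The arithmetic–geometric mean inequality gives
$$f_i(w)\ge f_0(w):=r(1-r)^{|w|}\lambda(w).$$
Use a state $C$ and a *script* state $[w]$ for each letter word, discarding unreachable states.

- State $C$ emits $x$ and stays with probability $(1-r)\lambda(x)$. Otherwise it resets.
- Script $[xw]$ emits $x$ and moves to $[w]$. The empty script resets.
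- A reset emits a uniform $\#_i$ and enters $[w]$ with probability $f_i(w)-f_0(w)$. It enters $C$ with the remaining probability, $r/(1-(1-r)\gamma)$.

The route through $C$ produces $w$ with probability exactly $f_0(w)$. Hence the blocks are independent and have the correct law. Their mean duration is $1/r$, so a state's stationary probability is $r$ times its expected number of visits per block.

Scripts of length $n$ are chosen with total probability
$$r(1-r)^n(1-\gamma^n)\le\varepsilon nr(1-r)^n,$$
and each passes through lengths $n,n-1,\dots,0$. Therefore
$$m:=\sum_w\pi_{[w]}\le\varepsilon r^2\sum_n n(n+1)(1-r)^n=\frac{2\varepsilon(1-r)}r,$$
$$\sum_w(|w|+1)\pi_{[w]}\le\varepsilon r^2\sum_n\frac{n(n+1)(n+2)}2(1-r)^n=\frac{3\varepsilon(1-r)}{r^2}.$$
The state entropy is $h(m)$ plus $m$ times the entropy of the script, given that one is running. Bound the latter by its cross-entropy with the distribution $(L+1)^{-|w|-1}$. ∎

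### B. Finite generators

A state of a finite generator cannot compromise between the coins in this way. Let $\pi^{(i)}_j$ be the probability that $R_0=j$ and the most recent reset symbol was $\#_i$.

**Lemma 3.** *In a finite generator of the paired-coin process, if $\pi_j^{(i)}>0$, then there is a sign $\tau$ such that*
$$T^w_{jj}\le(1-r)^{|w|}p_i^\tau(w)\quad\text{for every letter word }w.$$

The proof uses polyhedral cones, the classical tool for deciding whether a finite realization exists [8, 9].

*Proof.* Write $q^\pm(w)=(1-r)^{|w|}p_i^\pm(w)$. For letter words $s,t$, define the nonnegative vectors
$$\alpha(s)=\frac{\pi^{(i)}T^s}{q^+(s)},\qquad\beta(t)=\frac{T^t\mathbf 1}{q^-(t)}.$$
Since $\pi^{(i)}T^w\mathbf 1=(q^+(w)+q^-(w))/2k$, we have
$$\alpha(s)\cdot\beta(t)=\frac1{2k}\left(\frac{q^+(t)}{q^-(t)}+\frac{q^-(s)}{q^+(s)}\right).$$
This is a function of $s$ plus a function of $t$. So the subspaces
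$$U=\operatorname{span}\{\alpha(s)-\alpha(\emptyset)\},\qquad V=\operatorname{span}\{\beta(t)-\beta(\emptyset)\}$$
are orthogonal.

Let the generator have $N$ states. All the $\alpha(s)$ lie in the polyhedron $(\alpha(\emptyset)+U)\cap\mathbb R^N_{\ge0}$. By the Minkowski–Weyl theorem, this is the sum of a bounded polytope and the cone $U\cap\mathbb R_{\ge0}^N$. This step uses finiteness.

If $\alpha_j$ is unbounded, there is therefore a nonnegative $\xi\in U$ with $\xi_j>0$. Likewise, if $\beta_j$ is unbounded, there is a nonnegative $\zeta\in V$ with $\zeta_j>0$. Both together would give $\xi\cdot\zeta>0$, so $\alpha_j$ or $\beta_j$ is bounded.

Finally,
$$\alpha_j(w^n)\ge\pi_j^{(i)}\left(\frac{T^w_{jj}}{q^+(w)}\right)^n,\qquad\beta_j(w^n)\ge\left(\frac{T^w_{jj}}{q^-(w)}\right)^n .$$
Letting $n\to\infty$ gives the claim, with $\tau=+$ if $\alpha_j$ is bounded and $\tau=-$ if $\beta_j$ is. ∎

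### C. The cost of being finite

**Theorem 4.**

*(a) For each $0<\delta\le\frac12$ there is a process, generated by an HMM with two states and three symbols, for which*
$$h(\delta^2/16)\le C_g\le h(2\delta^2)+10\delta^2,\qquad h(\delta/8)\le C_g^{\rm fin}\le h(\delta)+\delta .$$

*(b) For each integer $K\ge2$ there is a process, generated by an HMM with $2K^6$ states and $3K^6$ symbols, for which*
$$C_g\le h(K^{-3})+\frac3{2K}\log(2K^6+1),\qquad C_g^{\rm fin}\ge\log\frac K5 .$$

Supplement E derives both parts. In (a), the ratio $C_g^{\rm fin}/C_g$ has order $1/\delta$ as $\delta\to0$. Already at $\delta=0.01$ we have $C_g<0.004$ and $C_g^{\rm fin}>0.013$, so every minimal generator of this two-state process is infinite. In (b), $C_g\to0$ and $C_g^{\rm fin}\to\infty$ as $K\to\infty$.

## VI. Conclusion

The binary Markov solution extends to all first-order Markov processes with two causal states, and a return-time bound solves some processes with infinitely many causal states. In general, however, the number of causal states does not bound the size of the minimal generator. Even when a finite generator exists, minimizing over finite generators can miss $C_g$ by an arbitrary amount.

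We have not determined $C_g$ for all processes with two causal states, or for all two-state HMMs. For the paired coins we have bounds rather than exact values. We also leave open whether a process with finitely many causal states always has a finite minimal generator.

---

# Supplementary Materials

## A. Existence of Minimal Generators

This is a standard compactness argument; compare Ref. [2]. Take generators whose entropies tend to $C_g<\infty$, and number their states by decreasing probability. Then $\pi_j\le1/j$, so $\sum_{j>N}\pi_j\le H[\pi]/\log N$.

The edge distributions $\pi_jT^x_{jl}$ are therefore tight, and a subsequence converges in total variation. The limit has equal initial and final state marginals, so it defines a generator. By Fatou's lemma, its word probabilities are at most $P(w)$. Both sum to one at each length, so they are equal. A second application of Fatou's lemma bounds its entropy by $C_g$.

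## B. Two Causal States: Derivation

Let $J$ be any finite probability table with two rows of positive masses $\mu_A,\mu_B$. On $[0,\mu_A]\times[0,\mu_B]$, define the strictly concave function
$$\Phi(a,b)=H[\mu_A-a,\ \mu_B-b,\ a+b].$$
Put $z(\theta)=(c_\theta,c_\theta/\theta)$, so that $\Phi(z(\theta))=H[\pi(\theta)]$. On the coordinate axes $\Phi\ge h(\mu_A)$, because the distribution there refines $(\mu_A,\mu_B)$.

Call a table $M$ a *minorant* if it has rank at most one and $0\le M\le J$. Write $\Phi(M)$ for the value of $\Phi$ at its row sums.

**Lemma 4.**

*(i) Suppose $J=\sum_j\omega_j\,u_j\otimes v_j$ is a countable mixture of product distributions. Then there is a minorant $M$, whose rows are linear combinations of the $v_j$, with $H[\omega]\ge\Phi(M)$.*

*(ii) The row-sum vector of any minorant is a convex combination of axis points and points $z(\theta)$ with $\theta\in\mathcal T$. Hence $\Phi(M)\ge\Gamma(J)$.*

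Part (i) adapts the exchange move in Lemma 2 of Ref. [4]. Extracting a rank-one table and splitting the rest into rows also appears in Ref. [6].

*Proof.* (i) Let $*$ index a largest weight. Each $u_j$ is a distribution on two points, so
$$u_j=t_ju_*+(1-t_j)e_{\sigma_j}$$
for some point mass $e_{\sigma_j}$ and $t_j\in[0,1]$. Take $t_*=1$. Then $M=u_*\otimes\sum_jt_j\omega_jv_j$ is a minorant.

Form $\omega'$ by moving mass $t_j\omega_j$ from each $j$ to $*$. Gibbs' inequality and the maximality of $\omega_*$ give
$$H[\omega']\le\sum_j\omega'_j\log\frac1{\omega_j}\le H[\omega].$$
Merging the indices $j\ne*$ according to $\sigma_j$ cannot increase the entropy, and yields $\Phi(M)$.

(ii) Let the row sums be $(a,b)$. We may assume both are positive, and set $\theta=a/b$. Then $M_A=\theta M_B\le m_\theta$. So $\mathcal T$ is nonempty and $(a,b)$ lies on the segment from $0$ to $z(\theta)$. It remains to treat $z(\theta)$.

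If $\theta\le\min\mathcal T$, then $z(\theta)=(\theta V,V)$ for a constant $V$. This lies between $(0,V)$ and $z(\min\mathcal T)$. The case $\theta\ge\max\mathcal T$ is symmetric.

Otherwise $\theta$ lies between consecutive elements $\theta_1<\theta_2$ of $\mathcal T$. On that interval $c_\theta=U+\theta V$ for constants $U,V>0$. Thus the convex function $\psi(a,b)=U/a+V/b$ equals $1$ at $z(\theta_1)$, $z(\theta)$, and $z(\theta_2)$.

The ray through $z(\theta)$ meets the chord from $z(\theta_1)$ to $z(\theta_2)$ at some point $tz(\theta)$. Convexity gives $1/t=\psi(tz(\theta))\le1$. Hence $z(\theta)$ lies in the triangle with vertices $0$, $z(\theta_1)$, and $z(\theta_2)$. ∎

*Proof of Theorem 1.* In any generator, $X_{-1}$ and $X_0$ are independent given $R_0$. This writes $J$ as a mixture of products with weights $\pi$, so Lemma 4 gives $H[\pi]\ge\Gamma(J)$. The causal-state machine and the machines $G_\theta$ attain all the values in Eq. (2). ∎

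## C. Hidden Two-State Processes: Derivation

*Proof of Lemma 1.* Let $F_t$ be the event that $R_t=j$ and this is the first visit to $j$ since the last marker. Any two such times are separated by a marker. Counting in a long window and using stationarity gives $\Pr(F_0)\le\varrho$.

If $R_0=j$, then almost surely there is $t\ge0$ such that $F_{-t}$ holds and $X_{-t}\cdots X_{-1}$ is marker-free. The Markov property at time $-t$ gives $\pi_j\le\Pr(F_0)\sum_wT^w_{jj}$, summed over marker-free words. ∎

*Proof of Theorem 2.* Take as markers the symbols with $T^x_{CD}>0$. By irreducibility, they occur in the past almost surely. Let $\ell$ be the sum of $T^x_{CC}$ over non-markers. Only $C$ emits markers, so
$$\varrho=\pi_C(1-\ell).$$

The two conditions give $\ell_D:=\sum_xT^x_{DD}\le\ell$. Balancing the flow between the states gives $\pi_D(1-\ell_D)\le\pi_C(1-\ell)$. Hence $\pi_D\le\frac12$.

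For a marker-free word $w=x_1\cdots x_n$, the matrix $T^w$ is triangular with spectral radius $\ell_w=\prod_tT^{x_t}_{CC}$. Any other generator $(\tilde\pi,\tilde T)$ satisfies
$$\tilde\pi_j(\tilde T^w_{jj})^m\le P(w^m)=\pi(T^w)^m\mathbf 1 .$$
Taking $m$th roots and letting $m\to\infty$ gives $\tilde T^w_{jj}\le\ell_w$. Lemma 1 now yields
$$\tilde\pi_j\le\frac{\varrho}{1-\ell}=\pi_C$$
for every $j$. By Eq. (1), $H[\tilde\pi]\ge h(\pi_D)=H[\pi]$. ∎

## D. Four Causal States: Derivation

**The table.** Let $n=N+2$. On $\{-n,\dots,n\}$ put
$$p_A(x)\propto g(x)2^x,\qquad p_B(x)\propto g(x)2^{-x},$$
where $g(0)=1$ and $g(x)=\eta>0$ otherwise. The two normalizing constants agree. Consider the two-row table
$$J_\sigma(x,y)=\tfrac12p_\sigma(x)p_\sigma(y),$$
whose ratios are $4^{x+y}$.

As $\eta\to0$, we have $c_\theta\to\min\{1,\theta\}/2$. So $H[\pi(1)]\to0$, while the finitely many other candidates in Eq. (2) have positive limits. Fix $\eta$ so small that $\theta=1$ is the unique minimizing candidate, and write $\Gamma=\Gamma(J)$.

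By Lemma 4(ii) and strict concavity, a minorant with $\Phi(M)=\Gamma$ has row sums $z(1)$. Its rows are then equal, and both must be $\min\{J_A,J_B\}$.

View each row as a matrix indexed by $(x,y)$. The matrix $J_A-\min\{J_A,J_B\}$ is positive exactly when $x+y>0$. Its submatrix on $x=1,\dots,n$ and $y=0,-1,\dots,1-n$ is triangular with nonzero diagonal. Since $J_A$ has rank one, $\min\{J_A,J_B\}$ has rank at least $n-1>N$.

The minorants whose row $M_A$ has matrix rank at most $N$ form a compact set. So there is $\kappa>0$ such that
$$\Phi(M)\ge\Gamma+\kappa\quad\text{for all such minorants.}\tag{S1}$$

**The process.** Use states $A,B,A^*,B^*$ and a parameter $r\in(0,1)$.

- State $\sigma$ emits a pause symbol $\circ$ and stays with probability $1-r$. It emits $x$ and moves to $\sigma^*$ with probability $rp_\sigma(x)$.
- State $\sigma^*$ emits the pair symbol $(y,\sigma')$ and moves to $\sigma'$ with probability $p_\sigma(y)/2$.

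The past determines the state, and the four next-symbol laws differ. These are therefore the causal states. The event $E$ that the causal state is unstarred has probability $1/(1+r)$. Given $E$, the causal state and the next values of $x$ and $y$ have joint law $J$.

**Generators with at most $N$ states.** Conditioning on $E$ decomposes $J$ with weights $\omega_j=\Pr(R_0=j\mid E)$ and factors
$$v_j(x,y)=\sum_l\Big[\sum_{m\ge0}(T^\circ)^mT^x\Big]_{jl}\Big[\sum_{\sigma'}T^{(y,\sigma')}\mathbf 1\Big]_l .$$
The index $l$ takes at most $N$ values, and the last factor does not depend on $j$. So every linear combination of the $v_j$ has matrix rank at most $N$. Lemma 4(i) and Eq. (S1) give
$$H[\pi]\ge\Pr(E)\,H[\omega]\ge\frac{\Gamma+\kappa}{1+r}.$$

**A better generator.** Take the states $A',B',C$ associated with $J$ at $\theta=1$. Each pauses with probability $1-r$. Otherwise it draws $(x,y)$ from its emission law, emits $x$, and enters a state storing $y$. That state emits $(y,\sigma')$ with $\sigma'$ uniform, and chooses among $A',B',C$ by the rule for causal state $\sigma'$.

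This generates the process with entropy at most
$$\Gamma+h\Big(\frac r{1+r}\Big)+r\log(2n+1).$$
Since $\kappa$ does not depend on $r$, this beats every generator with at most $N$ states once $r$ is small. Theorem 3 follows. ∎

## E. Paired Coins: Derivation

### Proof of Theorem 4(a)

Take $k=1$, $r=\frac12$, letters $a,b$, and $p^\pm(a)=(1\pm\delta)/2$. Then $P(a)=P(b)=\frac14$.

*Upper bound on $C_g$.* Here $\varepsilon=1-\sqrt{1-\delta^2}\le\delta^2$. Apply Lemma 2 and use $6\log3<10$.

*Lower bound on $C_g$.* In any generator, the variables $\Pr(X_{-1}=a\mid R_0)$ and $\Pr(X_0=a\mid R_0)$ have covariance
$$P(aa)-P(a)^2=\delta^2/16.$$
Each lies in $[0,1]$ and is constant on $\{R_0=j\}$, so each has variance at most $1-\pi_j$. The Cauchy–Schwarz inequality gives $1-\pi_j\ge\delta^2/16$ for every $j$. Apply Eq. (1).

*Lower bound on $C_g^{\rm fin}$.* By Lemma 3, each state $j$ of a finite generator has a letter $x$ with $T^x_{jj}\le(1-\delta)/4$. Hence
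$$\tfrac14=P(x)\le\pi_jT^x_{jj}+\Pr(R_0\ne j)+\Pr(R_1\ne j)\le\tfrac{1-\delta}4+2(1-\pi_j).$$
So $1-\pi_j\ge\delta/8$, and Eq. (1) applies.

*Upper bound on $C_g^{\rm fin}$.* Add to the states $\pm$ a state $C$, and direct every reset to $C$. From $C$:

- reset with probability $\frac12$;
- emit each letter and stay with probability $(1-\delta)/4$;
- emit $a$ and enter $+$, or emit $b$ and enter $-$, with probability $\delta/4$ each.

By induction on word length, the future law of $C$ is the average of those of $+$ and $-$. So the process is unchanged. The states $\pm$ have total probability $m=\delta/(1+\delta)$, and the entropy is $h(m)+m\le h(\delta)+\delta$. ∎

### Proof of Theorem 4(b)

Take $k=K^6$, $r=K^{-2}$, and letters $a_1,b_1,\dots,a_k,b_k$. Set $D=2k-2+K+1/K$, so that $2k\le D\le3k$. Let
$$p_i^+(a_i)=\frac KD,\qquad p_i^+(b_i)=\frac1{KD},\qquad p_i^+(x)=\frac1D\ \text{ otherwise},$$
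and obtain $p_i^-$ by exchanging $a_i$ and $b_i$.

*Upper bound on $C_g$.* Every geometric mean equals $1/D$, so
$$\varepsilon=1-\frac{2k}D\le\frac K{2k}=\frac1{2K^5}.$$
Lemma 2 gives the stated bound.

*Lower bound on $C_g^{\rm fin}$.* Fix a state $j$ of a finite generator. By Eq. (1), it suffices to prove $\pi_j\le5/K$.

Let $I=\{i:\pi_j^{(i)}>0\}$ and $s=|I|-1$. Each label has probability $1/k$, so $\pi_j\le(s+1)/k$. If $s<k/K$, this is at most $2/K$. Assume therefore that $s\ge k/K$.

For $i\in I$, let $p_i$ be the coin supplied by Lemma 3. Call its letter of probability $1/(KD)$ *suppressed*, and its letter of probability $K/D$ the *partner*. Lemma 1, with the reset symbols as markers, gives
$$\pi_j\le r\sum_{t\ge0}(1-r)^tO_t,\qquad O_t=\sum_{|w|=t}\min_{i\in I}p_i(w).\tag{S2}$$

Fix $i_0\in I$, and consider only the $s$ suppressed letters belonging to $I\setminus\{i_0\}$. Divide the letter words of length $t$ into three classes.

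1. *No suppressed letter occurs.* These words have total $p_{i_0}$-probability $(1-s/D)^t$.
2. *The partner of the first suppressed letter also occurs.* Under $p_{i_0}$, condition on the position and identity of the first suppressed letter. Each other position holds its partner with probability at most $1/(D-s)\le1/k$. So these words have total $p_{i_0}$-probability at most $t/k$.
3. *The first suppressed letter occurs without its partner.* If that letter belongs to label $i$, then $p_i(w)\le K^{-1}D^{-t}$. There are at most $(2k)^t\le D^t$ such words, so they contribute at most $1/K$ to $O_t$.

Thus $O_t\le(1-s/D)^t+t/k+1/K$. Substituting into Eq. (S2),
$$\pi_j\le\frac{rD}s+\frac1{rk}+\frac1K\le\frac3K+\frac1{K^4}+\frac1K\le\frac5K .\qquad∎$$
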